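\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{On the Minimum Entropy of Sums of Independent Bernoulli Random Variables with a Given Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a sum of independent Bernoulli random variables is known to be at most the entropy of the Poisson distribution with the same mean. This paper proves that it is at least the entropy of the Poisson distribution with the same variance. The inequality holds for any number of summands and any success probabilities, and it is best possible for every value of the variance. It comes with a remainder term whose constant is asymptotically optimal. It is also shown that, at a fixed variance, the binomial entropy decreases with the number of trials, and that the binomial distribution has the minimal entropy among sums of $n$ independent Bernoulli random variables when the variance is at least 250. As a consequence, a sharp error bound is obtained for the Poisson approximation of the entropy. The results extend to dependent sums whose generating polynomial has only real zeros.
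\end{abstract}

\begin{IEEEkeywords}
Bernoulli sums, binomial distribution, Cram\'er-Rao inequality, minimum entropy, Poisson approximation.
\end{IEEEkeywords}

\section{Introduction}

Let $W$ be a sum of $n$ independent Bernoulli random variables with success probabilities $p_1,\ldots,p_n$ and mean $\lambda$. The largest possible value of its entropy $H(W)$ is well understood. Following Shepp and Olkin \cite{SO} and Mateev \cite{Mateev}, Harremo\"es \cite{Harremoes} identified the binomial and Poisson distributions as the maximum entropy distributions for a given mean. This property was extended to ultra-log-concave distributions in \cite{Johnson} and \cite{Yu}, and recently to negatively related indicators \cite{Daly} and to higher dimensions \cite{CW}. The concavity of $H(W)$ in $(p_1,\ldots,p_n)$ was proved in \cite{HJ}.

Lower bounds on $H(W)$ are less precise. Sason \cite{Sason1} studied how far $H(W)$ can lie from the entropy of $Z\sim\Po(\lambda)$, and bounded the difference via the Chen-Stein method, also for dependent summands (see \cite{Sason2} and \cite{Sason3} for refinements). For independent summands, his bound is of order $\theta\log(n/\theta)$ when $\lambda$ is large, where $\theta=\lambda^{-1}\sum_i p_i^2$. Bobkov, Chistyakov and G\"otze \cite[Corollary~1.3]{BCG} obtained $C\theta\log(2+\lambda)$ for $\theta\le\frac12$. Madiman, Melbourne and Roberto \cite{MMR} bounded the R\'enyi entropies of order at least 2 from below in terms of the variance. When applied to the Shannon entropy, their bound loses about 0.4 nats at large variance. In the continuous setting, the minimal entropy for a given variance is known for non-negative Gaussian quadratic forms \cite{BNZ} and for log-concave densities \cite{MNR}.

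This paper solves the corresponding problem for Bernoulli sums. The extremal distribution turns out to be Poisson again:
\begin{equation}
H\bigl(\Po(\Var\, W)\bigr)\le H(W)\le H\bigl(\Po(\E W)\bigr).
\label{eq:sandwich}
\end{equation}
The right inequality is the maximum entropy property, and the left inequality is the main new result (Theorem~\ref{thm:main}). For a fixed number of summands, the minimizer is shown to be binomial, provided that the variance is at least 250 (Theorem~\ref{thm:binomial}).

The proof varies two success probabilities while keeping their sum fixed, an idea that goes back to Hoeffding \cite{Hoeffding}. The new step is to strengthen the left inequality in \eqref{eq:sandwich} by a remainder term, chosen so that the difference of the two sides is strictly concave along a suitable variation. Concavity is verified by the Cram\'er-Rao inequality; bounds of this type were applied to a second derivative of the entropy in \cite{Johnson}. This leaves only binomial distributions. They are handled by an integral representation of the entropy, of the kind used in \cite{ALY}, \cite{Cheraghchi} and \cite{Knessl}, and by a classical sign-change argument \cite{Karlin}.

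Section~\ref{sec:bounds} presents the bounds and their applications, and Section~\ref{sec:proofs} contains the proofs. All logarithms are natural.

\section{Lower Bounds on the Entropy of the Sum of Bernoulli Random Variables}
\label{sec:bounds}

Section~\ref{sub:background} fixes the notation and recalls some known bounds. The new results are stated in Section~\ref{sub:new} and illustrated in Section~\ref{sub:examples}. Dependent summands are considered in Section~\ref{sub:dependent}.

\subsection{Background}
\label{sub:background}

\begin{definition}
A {\em Bernoulli sum} is a random variable $W=\sum_{i=1}^nX_i$, where $X_i\sim\mathrm{Bern}(p_i)$ are independent and $p_i\in[0,1]$. With $u_i\triangleq p_i(1-p_i)$, let
\begin{equation}
\lambda\triangleq\sum_{i=1}^np_i,\qquad v\triangleq\Var\,W=\sum_{i=1}^nu_i,\qquad S\triangleq\sum_{i=1}^nu_i^2 .
\end{equation}
If $\lambda>0$, let $\theta\triangleq\lambda^{-1}\sum_ip_i^2$, so that $v=\lambda(1-\theta)$.
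\end{definition}

\begin{definition}
For $v\ge0$, let $\Phi(v)\triangleq H(\Po(v))$. For $0\le v\le n/4$, let $\Phi_n(v)\triangleq H(\Bin(n,p))$, where $p\in[0,\frac12]$ solves $np(1-p)=v$.
\end{definition}

The maximum entropy property reads as follows (see \cite[Theorems~7 and~8]{Harremoes}).

\begin{theorem}
\label{thm:max}
Every Bernoulli sum satisfies $H(W)\le H(\Bin(n,\lambda/n))\le\Phi(\lambda)$. For a fixed $\lambda$, the middle term tends to $\Phi(\lambda)$ as $n\to\infty$.
\end{theorem}

In the next theorem, the lower bound follows from \cite[Theorem~3.3]{MMR}, since the Shannon entropy dominates the R\'enyi entropy of order 2. The upper bound holds for every integer-valued random variable \cite{Massey}.

\begin{theorem}
\label{thm:known}
Every Bernoulli sum satisfies
\begin{equation}
\frac12\log\max\Bigl\{1+4v,\frac{24v}{\pi}\Bigr\}\le H(W)\le\frac12\log\Bigl(2\pi e\Bigl(v+\frac1{12}\Bigr)\Bigr).
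\end{equation}
\end{theorem}

{\em Evaluation of the Poisson and binomial entropies}: It follows from \cite[Theorem~2]{ALY} that
\begin{equation}
\Bigl|\Phi(v)-\frac12\log(2\pi ev)+\frac1{12v}\Bigr|\le\frac3{v^2},\qquad v\ge1 .
\label{eq:ALY}
\end{equation}
For a fixed $p\in(0,1)$ and $v=np(1-p)$, it is known that (see \cite{ALY}, \cite{Knessl})
\begin{equation}
\Phi_n(v)=\frac12\log(2\pi ev)-\frac1{12v}+\frac1{3n}+O(n^{-2}).
\label{eq:expansion}
\end{equation}

\subsection{New Bounds on the Entropy}
\label{sub:new}

The remainder terms are expressed through the functions
\begin{equation}
\kappa(s)\triangleq\min\Bigl\{\frac s3,\frac3{4s}\Bigr\},\qquad
c(v)\triangleq\int_0^\infty e^{-vs}\kappa(s)\,ds,\qquad
\gamma(v)\triangleq v^2c(v).
\label{eq:c}
\end{equation}
The function $\gamma$ increases from $\gamma(0)\triangleq0$ to the limit $\frac13$; see \eqref{eq:gamma} for a closed form.

\begin{theorem}
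\label{thm:main}
Every Bernoulli sum with $n$ summands and variance $v>0$ satisfies
\begin{equation}
H(W)\;\ge\;\Phi(v)+c(v)\,S\;\ge\;\Phi(v)+\frac{\gamma(v)}n .
\label{eq:main}
\end{equation}
Moreover, $\Phi_n(v)\to\Phi(v)$ as $n\to\infty$. Hence, for every $v>0$,
\begin{equation}
H(\Po(v))=\inf\bigl\{H(W):\ W\text{ is a Bernoulli sum with }\Var\,W=v\bigr\},
\end{equation}
and the infimum is not attained.
\end{theorem}

\begin{remark}
By \eqref{eq:ALY} and \eqref{eq:expansion}, if $W\sim\Bin(n,p)$ with a fixed $p\in(0,1)$, then $n\,(H(W)-\Phi(v))\to\frac13$. The limiting value of $\gamma$ is therefore optimal.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not come from a majorization of the probabilities, since it fails for R\'enyi entropies of order $\alpha\in(0,1)$. Indeed, as $v\to0$, the sum of the $\alpha$-th powers of the probabilities of $\Po(v)$ exceeds that of a single Bernoulli random variable with variance $v$ by $(1+o(1))(v^2/2)^\alpha$.
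\end{remark}

At a fixed mean, the binomial entropy increases with the number of trials. At a fixed variance, the opposite is true.

\begin{theorem}
\label{thm:monotone}
For integers $1\le m<n$ and $0\le v\le m/4$,
\begin{equation}
\Phi_m(v)-\Phi_n(v)\ge\gamma(v)\Bigl(\frac1m-\frac1n\Bigr).
\label{eq:monotone}
\end{equation}
\end{theorem}

The next theorem gives the exact minimum for a fixed number of summands, when the variance is not small.

\begin{theorem}
\label{thm:binomial}
Every Bernoulli sum with $n$ summands and variance $v\ge250$ satisfies
\begin{equation}
H(W)\ge\Phi_n(v)+c(v)\sum_{i=1}^n\Bigl(u_i-\frac vn\Bigr)^2 .
\label{eq:binomial}
\end{equation}
Furthermore, $H(W)=\Phi_n(v)$ if and only if $p_1=\cdots=p_n$.
\end{theorem}

\begin{remark}
We expect that $H(W)\ge\Phi_n(v)$ also holds for $v<250$, but this is not proved here. Theorems~\ref{thm:main} and~\ref{thm:monotone} need no such restriction.
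\end{remark}

We now return to the approximation problem of \cite{Sason1}, in the independent case.

\begin{corollary}
\label{cor:error}
Let $W$ be a Bernoulli sum with $v>0$, and let $Z\sim\Po(\lambda)$. Then
\begin{align}
0\le H(Z)-H(W)&<\Phi(\lambda)-\Phi\bigl(\lambda(1-\theta)\bigr)\label{eq:error}\\
&\le\min\Bigl\{\log\frac1{1-\theta},\ \frac12\log\frac1{1-\theta}+\frac{\theta}{2v}\Bigr\}.\label{eq:error2}
\end{align}
If $v\ge1$, then also
\begin{equation}
-\frac1{12v}-\frac3{v^2}\le H(W)-\frac12\log(2\pi ev)\le\frac1{24v}.
\label{eq:gauss}
\end{equation}
\end{corollary}

\begin{remark}
The factors $\log(n/\theta)$ in \cite{Sason1} and $\log(2+\lambda)$ in \cite{BCG} are absent from \eqref{eq:error2}. The bound \eqref{eq:error} is sharp in the following sense. Fix $\lambda$ and a non-negative integer $k<\lambda$. Let $k$ of the probabilities be equal to 1, and let the others be equal to $(\lambda-k)/(n-k)$. As $n\to\infty$, we have $\theta\to k/\lambda$, and both $H(Z)-H(W)$ and its upper bound tend to $\Phi(\lambda)-\Phi(\lambda-k)$.
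\end{remark}

\subsection{Some Applications of the New Bounds}
\label{sub:examples}

\begin{example}[unequal success probabilities]
Take $n=10^8$ and $p_i=2\cdot10^{-10}\,i$, as in \cite[Example~1]{Sason1}. Then $\lambda=1{,}000{,}000.01$ and $\theta=0.0133333334$. The difference $H(Z)-H(W)$ was bounded by 0.205 nats in \cite{Sason1} and by 0.110 nats in \cite{Sason2}. Corollary~\ref{cor:error} and \eqref{eq:ALY} give
\[
0.0067113\le H(Z)-H(W)\le0.0067116\ \text{nats}.
\]
\end{example}

\begin{example}[output weight of a binary symmetric channel]
A fixed word of length $n$ is sent over a binary symmetric channel with crossover probability $p\ne\frac12$, and only the Hamming weight of the output is observed. This weight is a Bernoulli sum with $p_i\in\{p,1-p\}$, so its variance $np(1-p)$ does not depend on the word. If $np(1-p)\ge250$, then Theorem~\ref{thm:binomial} shows that its entropy is minimal exactly for the two constant words.
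\end{example}

\subsection{Generalization: Dependent Sums with a Real-Rooted Generating Polynomial}
\label{sub:dependent}

Let $W$ be a sum of $n$ possibly dependent Bernoulli random variables. If the polynomial $\E z^W$ has only real zeros, then it factors as $\prod_{i=1}^n(1-p_i+p_iz)$ with some $p_i\in[0,1]$. Thus $W$ is distributed as a Bernoulli sum, and we obtain the following.

\begin{corollary}
If $\E z^W$ has only real zeros and $v=\Var\,W$, then
\[
\Phi(v)+\frac{\gamma(v)}n\le H(W)\le\Phi(\E W).
\]
If in addition $v\ge250$, then $H(W)\ge\Phi_n(v)$.
\end{corollary}

The assumption holds for the sum of any subfamily of a strongly Rayleigh family \cite{BBL}. Examples are sampling without replacement, the edges of a uniform spanning tree, and finite determinantal processes with a Hermitian kernel. Only the first two moments of $W$ are needed to evaluate the bounds.

\begin{remark}
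Unlike the maximum entropy property, the lower bound does not extend to all ultra-log-concave distributions. Condition $\Po(k)$ on $\{k,\ldots,k+m\}$ and let $k\to\infty$. These distributions are ultra-log-concave, and after a shift they tend to a uniform distribution. Its entropy is $\frac12\log(1+12v)$, which is smaller than $\Phi(v)$ for large $m$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Auxiliary Inequalities}

Let $L(s)\triangleq-\log(1-s)$, and define
\[
\omega(s)\triangleq1-\frac s{L(s)}=\int_0^1\bigl(1-(1-s)^t\bigr)\,dt\quad(0<s<1),\qquad\omega(s)\triangleq1\quad(s\ge1).
\]
The binomial series shows that $\omega(s)=\sum_{j\ge1}\omega_js^j$ on $[0,1]$, with $\omega_j>0$ and $\sum_j\omega_j=1$. The first coefficients are $\omega_1=\frac12$, $\omega_2=\frac1{12}$ and $\omega_3=\frac1{24}$. In particular,
\begin{equation}
\omega(s)\le\min\Bigl\{1,\ s,\ \frac{s+s^2}2\Bigr\},\qquad s\ge0.
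\label{eq:omega}
\end{equation}
By Fubini's theorem,
\begin{equation}
\int_0^1(1-s)^k\bigl(1-\omega(s)\bigr)\,ds=\log\frac{k+2}{k+1},\qquad k\ge0.
\label{eq:log}
\end{equation}
Let $Y\sim\Po(v)$. Differentiating $\Phi(v)=v-v\log v+\E\log Y!$ and using \eqref{eq:log} gives
\begin{equation}
\Phi'(v)=\E\log\frac{Y+1}v,\qquad
\Phi''(v)=-\frac1v+\E\log\frac{Y+2}{Y+1}=-\int_0^\infty e^{-vs}\omega(s)\,ds .
\label{eq:Phi}
\end{equation}

Let $E_1(x)\triangleq\int_x^\infty e^{-t}\,dt/t$. With $x=3v/2$ and $Q=1-(1+x)e^{-x}$, definition \eqref{eq:c} gives
\begin{equation}
\gamma(v)=\frac{Q+x^2E_1(x)}3,\qquad\gamma'(v)=xE_1(x).
\label{eq:gamma}
\end{equation}
Since $0<xE_1(x)\le e^{-x}$, the function $\gamma$ increases from 0 to $\frac13$, and
\begin{equation}
\gamma(v)\ge\frac13-\frac23e^{-x},\qquad v\gamma''(v)=x\bigl(E_1(x)-e^{-x}\bigr)\le(1-x)e^{-x}.
\label{eq:gamma2}
\end{equation}
Finally, let
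\begin{equation}
R(v)\triangleq c(v)+\frac1{v(2v+1)} .
\end{equation}

\begin{lemma}
\label{lem:c}
For every $v>0$,
\begin{gather}
\Phi''(v)\ge-R(v),\label{eq:a}\\
0<-vc'(v)<\frac4{(2v+1)^2},\qquad-vc'(v)-\frac{v^2c''(v)}4<\frac3{2(2v+1)^2}.\label{eq:b}
\end{gather}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Phi} and an integration by parts, $R(v)+\Phi''(v)=v\int_0^\infty e^{-vt}F(t)\,dt$, where
\[
F(t)\triangleq\int_0^t\bigl(\kappa(s)+1-e^{-s/2}-\omega(s)\bigr)\,ds .
\]
We show that $F\ge0$. From \eqref{eq:log}, $\int_0^1\omega=1-\log2$. For $t\le1$, the power series of $\omega$ therefore gives $\int_0^t\omega\le\frac{t^2}4+(\frac34-\log2)t^3$. Together with $1-e^{-s/2}\ge\frac s2-\frac{s^2}8$, this yields
\[
F(t)\ge\frac{t^2}6-\Bigl(\frac1{24}+\frac34-\log2\Bigr)t^3\ge0 .
\]
For $1\le t\le\frac32$, the tangent-line bound $2e^{-t/2}\ge1+\log2-\frac t2$ gives
\[
F(t)=\frac{t^2}6+\log2-2+2e^{-t/2}\ge\frac{t^2}6-\frac t2+2\log2-1\ge2\log2-\frac{11}8>0 .
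\]
For $t\ge\frac32$, we have $F'(t)=\frac3{4t}-e^{-t/2}>0$, because $te^{-t/2}\le\frac2e<\frac34$. This proves \eqref{eq:a}.

From \eqref{eq:gamma},
\[
-vc'(v)=\frac{3Q}{2x^2}>0,\qquad-vc'(v)-\frac{v^2c''(v)}4=\frac{3(Q+x^2e^{-x})}{8x^2}.
\]
Since $2v+1=(4x+3)/3$, the upper bounds in \eqref{eq:b} amount to the positivity of
\begin{align*}
x^{-2}e^x\bigl[24x^2-(4x+3)^2Q\bigr]&=\tfrac{39}2+\tfrac{21}2x-\tfrac38x^2+\tfrac{31}{120}x^3+\cdots,\\
x^{-2}e^x\bigl[36x^2-(4x+3)^2(Q+x^2e^{-x})\bigr]&=\tfrac{45}2-\tfrac32x-\tfrac{83}8x^2+\tfrac{271}{120}x^3+\tfrac{149}{240}x^4+\cdots.
\end{align*}
For $k\ge5$, the coefficients of $x^{k-2}$ are $(8k^2-32k-9)/k!$ and $(20k^2-44k-9)/k!$, respectively, and they are positive. The first series is positive because $\frac{21}2-\frac38x+\frac{31}{120}x^2$ has no real zero. The second is at least $\frac{45}2-\frac32x-\frac{83}8x^2+\frac94x^3+\frac12x^4$. This is at least 4, by the inequalities $x\le1+\frac{x^2}4$, $x^3\ge3x^2-4$ and $x^4\ge8x^2-16$.
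\end{IEEEproof}

\begin{lemma}
\label{lem:J}
For $0<a\le\frac14$,
\[
J(a)\triangleq\int_0^\infty\frac{t\,dt}{(t^2+t+a)^2}\ge\frac34E_1(2a).
\]
\end{lemma}

\begin{IEEEproof}
Use $t^2+t+a\le(t+1)(t+a)$, and expand $(t+a)^{-2}$ in powers of $(1-a)/(t+1)$. This gives
\[
J(a)\ge\sum_{j\ge0}\frac{(j+1)(1-a)^j}{(j+2)(j+3)} .
\]
The numbers $e_j\triangleq\frac3{4j}-\frac{j+1}{(j+2)(j+3)}$ are positive for $1\le j\le12$ and negative for $j\ge13$. Since $\log\frac1a=\sum_{j\ge1}(1-a)^j/j$, it follows that
\[
J(a)-\frac34\log\frac1a-\frac32a\ \ge\ \frac16-\sum_{j=1}^{12}e_j(1-a)^j-\frac32a .
\]
The right-hand side is concave in $a$. It equals $-0.9425\ldots$ at $a=0$ and $-0.8629\ldots$ at $a=\frac14$, so it exceeds $-0.95$ on $[0,\frac14]$. On the other hand, $E_1(x)\le\log\frac1x-\gamma_{\rm E}+x$, where $\gamma_{\rm E}$ is Euler's constant. Hence
\[
\frac34E_1(2a)-\frac34\log\frac1a-\frac32a\le-\frac34(\gamma_{\rm E}+\log2)=-0.9527\ldots,
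\]
and the lemma follows.
\end{IEEEproof}

\subsection{Reduction to Binomial Distributions}

\begin{proposition}
\label{prop:reduction}
Let $\Psi$ be continuous on $[0,n/4]$ and twice continuously differentiable on $(0,n/4)$, with $\Psi''\ge-R$. On $[0,1]^n$, define
\[
G(p_1,\ldots,p_n)\triangleq H(W)-\Psi(v)-c(v)S,
\]
where $c(v)S\triangleq0$ if $v=0$. Then $G$ attains its minimum, and at every minimizer all the coordinates that lie in $(0,1)$ are equal.
\end{proposition}

\begin{IEEEproof}
Since $0\le c(v)S\le\gamma(v)\to0$ as $v\to0$, the function $G$ is continuous and attains its minimum. Suppose that a minimizer has two distinct coordinates in $(0,1)$, so that $0<v<n/4$. Let $y_i\triangleq1-2p_i$. Relabel so that $y_1$ is the largest and $y_2$ is the smallest of the $y_i$ with $p_i\in(0,1)$, and write
\[
y_1=a+d,\qquad y_2=a-d,\qquad d>0 .
\]
Keep $a$ and $p_3,\ldots,p_n$ fixed, and use
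\[
w\triangleq u_1+u_2=\tfrac12(1-a^2-d^2)
\]
as a parameter. It can be varied in both directions. Dots denote derivatives with respect to $w$, and we show that $\ddot G<0$ at the minimizer.

The probabilities that $X_1+X_2$ equals $0,1,2$ are affine in $w$, with slopes $\frac12,-1,\frac12$. Hence the probability mass function $f$ of $W$ is affine in $w$, and its support is locally constant. The mean $\lambda$ is constant, and $\dot v=1$. Since $u_1^2+u_2^2=\frac12(w^2+a^2d^2)$,
\begin{equation}
\dot S=w-a^2=\tfrac12(1-3a^2-d^2),\qquad\ddot S=1 .
\label{eq:S}
\end{equation}

At the minimizer, put $z\triangleq4S/v>0$ and $\rho\triangleq v^{-1}\sum_iu_iy_i$. Under the weights $u_i/v$, the numbers $y_i$ have mean $\rho$ and second moment $1-z$, because $y_i^2=1-4u_i$. Every $y_i$ with a positive weight satisfies $(y_i-a)^2\le d^2$. Averaging gives $1-z-2a\rho+a^2\le d^2$, so by \eqref{eq:S},
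\begin{equation}
2\dot S\le z+2a\rho-4a^2\le z+\frac{\rho^2}4 .
\label{eq:Sdot}
\end{equation}

Next, let $T(k)\triangleq(k-\lambda)^2-\rho(k-\lambda)-v$, with the coefficients taken at the minimizer. Then $\sum_k\dot f(k)T(k)=1$. The third and fourth central moments of $W$ are $\rho v$ and $3v^2+v-6S$, and therefore
\[
\E\,T(W)^2=v\bigl(2v+1-\tfrac32z-\rho^2\bigr).
\]
The Cauchy-Schwarz inequality shows that this quantity is positive, and gives the Cram\'er-Rao bound
\begin{equation}
-\ddot H=\sum_k\frac{\dot f(k)^2}{f(k)}\ge\frac1{\E\,T(W)^2}\ge\frac1{v(2v+1)}+\frac{\frac32z+\rho^2}{v(2v+1)^2}.
\label{eq:CR}
\end{equation}
Combining \eqref{eq:S}--\eqref{eq:CR} with $\Psi''\ge-R$ and $c'<0$, we get
\begin{align*}
-\ddot G&=-\ddot H+\Psi''+c+2c'\dot S+c''S\\
&\ge\frac zv\Bigl[\frac3{2(2v+1)^2}+vc'+\frac{v^2c''}4\Bigr]+\frac{\rho^2}{4v}\Bigl[\frac4{(2v+1)^2}+vc'\Bigr].
\end{align*}
This is strictly positive by \eqref{eq:b}, which contradicts minimality.
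\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

In this subsection $0<p<\frac12$, $q\triangleq1-p$, $u\triangleq pq$ and $y\triangleq q-p$. The binary entropy is $h(p)=\Phi_1(u)$. The case $v=0$ is trivial, so let $v>0$.

{\em Step 1: one and two trials.} Write $b=t^2+t$, so that $b+u=(t+p)(t+q)$. Then
\begin{equation}
\Phi_1'(u)=\frac1y\log\frac qp=\int_0^\infty\frac{dt}{b+u},\qquad\Phi_2(v)=2\Phi_1(v/2)-v\log2 .
\label{eq:Phi12}
\end{equation}
Since $db=(1+2t)\,dt$, we have
\[
\log2=\int_0^\infty\frac{(v/2)(1+2t)\,dt}{(b+v)(b+v/2)},\qquad1=\int_0^\infty\frac{u(1+2t)\,dt}{(b+u)^2}.
\]
For $v<\frac14$, the first identity, Lemma~\ref{lem:J} and \eqref{eq:gamma} give
\[
\Phi_1'(v)-\Phi_2'(v)=\int_0^\infty\frac{vt\,dt}{(b+v)(b+v/2)}\ge vJ\Bigl(\frac{3v}4\Bigr)\ge\frac{3v}4E_1\Bigl(\frac{3v}2\Bigr)=\frac{\gamma'(v)}2 .
\]
Integration from 0 proves \eqref{eq:monotone} for $(m,n)=(1,2)$. The second identity gives, for later use,
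\begin{equation}
1+u\Phi_1''(u)=2uJ(u).
\label{eq:Phi1}
\end{equation}

{\em Step 2: a real number of trials.} Let
\[
\Omega(r)\triangleq p\,\omega(r/p)+q\,\omega(r/q)-\omega(r).
\]
Changes of variables show that
\begin{equation}
\int_0^1\frac{\Omega(r)}r\,dr=h(p),\qquad\int_0^1r^{j-2}\Omega(r)\,dr=(1-p^j-q^j)\int_0^1\frac{r^{j-1}}{L(r)}\,dr\quad(j\ge2).
\label{eq:moments}
\end{equation}
For every integer $k\ge0$,
\[
\log k!=\int_0^1\frac{(1-s)^k-1+ks}{s^2}\,\bigl(1-\omega(s)\bigr)\,ds,
\]
since both sides vanish at $k=0,1$ and have equal second differences by \eqref{eq:log}. Let $X\sim\Bin(n,p)$, and apply this to $n$, $X$ and $n-X$. Taking expectations, and substituting $r=ps$ and $r=qs$ in the last two cases, gives
\[
\E\log\binom nX=\int_0^1\frac{(1-r)^n-1+nr}{r^2}\,\Omega(r)\,dr .
\]
By \eqref{eq:moments}, the entropy $H(X)=nh(p)-\E\log\binom nX$ is therefore equal to
\begin{equation}
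\mathcal H(n,p)\triangleq\int_0^1\frac{1-(1-r)^n}{r^2}\,\Omega(r)\,dr .
\label{eq:rep}
\end{equation}
This formula also holds at $p=\frac12$. We use it to define $\Phi_n(v)$, continuously in $n$, for all real $n\ge\max\{1,4v\}$.

The function $\omega(s)/s$ is bounded and absolutely continuous, and almost everywhere
\[
\frac{\partial\Omega}{\partial p}=-r^2\frac{\partial}{\partial r}\,\frac{\omega(r/p)-\omega(r/q)}r .
\]
Fubini's theorem and an integration by parts, whose boundary terms vanish, give
\begin{equation}
\frac{\partial\mathcal H}{\partial p}=n\int_0^1(1-r)^{n-1}\,\frac{\omega(r/p)-\omega(r/q)}r\,dr .
\label{eq:dp}
\end{equation}
When $v=nu$ is fixed, $dp/dn=-u/(ny)$. Consequently,
\begin{equation}
D(n,p)\triangleq-\frac{\partial\Phi_n(v)}{\partial n}=\frac u{ny}\frac{\partial\mathcal H}{\partial p}-\frac{\partial\mathcal H}{\partial n}=\int_0^1(1-r)^{n-1}K(r)\,dr,
\label{eq:D}
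\end{equation}
where
\[
K(r)\triangleq\frac1r\Bigl[\frac uy\bigl(\omega(r/p)-\omega(r/q)\bigr)-\psi(r)\Omega(r)\Bigr],\qquad
\psi(r)\triangleq\frac{(1-r)L(r)}r=1-\sum_{j\ge1}\frac{r^j}{j(j+1)} .
\]
It remains to prove that
\begin{equation}
D(n,p)\ge\frac{\gamma(nu)}{n^2}\qquad\text{for all real }n\ge2 .
\label{eq:goal}
\end{equation}
Indeed, integrating \eqref{eq:goal} in $n$ at a fixed $v$ gives \eqref{eq:monotone} for $m\ge2$, and Step~1 then covers $m=1$. The substitution $s=L(r)/u$ in \eqref{eq:c} puts the right-hand side of \eqref{eq:goal} in the same form as \eqref{eq:D}:
\begin{equation}
\frac{\gamma(nu)}{n^2}=\int_0^1(1-r)^{n-1}K^*(r)\,dr,\qquad K^*(r)\triangleq\min\Bigl\{\frac{L(r)}3,\frac{3u^2}{4L(r)}\Bigr\}.
\label{eq:Kstar}
\end{equation}

{\em Step 3: $K-K^*$ changes sign once.} For $0<r\le p$, the power series of $\omega$ gives
\[
K(r)=\bigl(1-\psi(r)\bigr)\sum_{j\ge1}\omega_j\bigl(p^{1-j}+q^{1-j}-1\bigr)r^{j-1}+\sum_{j\ge2}\omega_j\Bigl(1+\frac{p^{2-j}-q^{2-j}}y\Bigr)r^{j-1}.
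\]
All the terms are non-negative. Keep the first two terms of each sum, and use $1-\psi(r)\ge r/2$ and $1/u\ge4$. Since $r\le\frac12$,
\[
K(r)\ge\frac r2\Bigl(\frac12+\frac r4\Bigr)+\frac r{12}+\frac{5r^2}{24}=\frac{r+r^2}3\ge\frac{L(r)}3\ge K^*(r).
\]

For $p<r<q$, we have $\omega(r/p)=1$ and $\Omega(r)=r/L(r)-r/L(r/q)$. Let $\zeta\triangleq\frac{pr}{q(1-r)}\in(0,1)$. Then $L(r/q)-L(r)=L(\zeta)$, and
\begin{equation}
L(r)K(r)=\frac{L(r)}{L(r/q)}\Bigl[\frac py-\frac pq\cdot\frac{L(\zeta)}\zeta\Bigr].
\end{equation}
The bracket decreases in $r$. The first factor is positive, and it decreases because $rL'(r)/L(r)=1/\psi(r)$ increases. In contrast, $L(r)K^*(r)$ is positive and non-decreasing. Thus, if $K\ge K^*$ at a point of $(p,q)$, then $K\ge K^*$ at all smaller points of $(p,q)$.

For $q\le r<1$, we have $K(r)=-(1-r)/r<0$.

It follows that there is an $r_0\in[p,q]$ such that $K\ge K^*$ on $(0,r_0)$ and $K\le K^*$ on $(r_0,1)$. For $n\ge2$, the function $(1-r)^{n-2}$ is non-increasing, so
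\[
\int_0^1(1-r)^{n-1}(K-K^*)\,dr\ge(1-r_0)^{n-2}\int_0^1(1-r)(K-K^*)\,dr .
\]
By \eqref{eq:D} and \eqref{eq:Kstar}, it suffices to prove \eqref{eq:goal} for $n=2$.

{\em Step 4: the case $n=2$.} Write $(1-r)^2L(r)=r+\sum_{j\ge2}a_jr^j$, where $a_2=-\frac32$ and $a_j=\frac2{j(j-1)(j-2)}>0$ for $j\ge3$. We have $1-p^j-q^j\le ju$, with equality for $j=2$. To see this, arrange $j$ independent trials in a cycle; unless all the outcomes agree, some success is followed by a failure. Hence, by \eqref{eq:moments} and \eqref{eq:rep},
\begin{align*}
\frac{\partial\mathcal H}{\partial n}(2,p)&=\int_0^1\frac{(1-r)^2L(r)}{r^2}\,\Omega(r)\,dr
\le h(p)+u\int_0^1\frac{\sum_{j\ge2}ja_jr^{j-1}}{L(r)}\,dr\\
&=h(p)-u\int_0^1\frac{2(1-r)L(r)+r}{L(r)}\,dr=h(p)-(1+\log2)u .
\end{align*}
By \eqref{eq:Phi12}, $\frac u{2y}\frac{\partial\mathcal H}{\partial p}(2,p)=u\Phi_1'(u)-u\log2$. Therefore
\[
D(2,p)\ge u\Phi_1'(u)-\Phi_1(u)+u .
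\]
The right-hand side tends to 0 as $u\to0$. By \eqref{eq:Phi1}, Lemma~\ref{lem:J} and \eqref{eq:gamma}, its derivative is
\[
2uJ(u)\ge\frac{3u}2E_1(2u)\ge\frac{3u}2E_1(3u)=\frac d{du}\,\frac{\gamma(2u)}4 .
\]
Thus $D(2,p)\ge\gamma(2u)/4$, which completes the proof.\hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:error}}

Fix $v>0$, and let $p\le\frac12$ solve $np(1-p)=v$. As $n\to\infty$, we have $np\to v$, so $\Bin(n,p)$ converges pointwise to $\Po(v)$. Fatou's lemma gives $\liminf_n\Phi_n(v)\ge\Phi(v)$, and Theorem~\ref{thm:max} gives $\Phi_n(v)\le\Phi(np)\to\Phi(v)$. Hence $\Phi_n(v)\to\Phi(v)$. Letting $n\to\infty$ in Theorem~\ref{thm:monotone} yields
\begin{equation}
\Phi_m(v)\ge\Phi(v)+\frac{\gamma(v)}m,\qquad0\le v\le\frac m4 .
\label{eq:binomialcase}
\end{equation}

By \eqref{eq:a}, Proposition~\ref{prop:reduction} applies with $\Psi=\Phi$. At a minimizer of $G$, either $W$ is constant and $G=0$, or $W$ is a shifted binomial random variable with $m\ge1$ trials. In the latter case $S=v^2/m$, so $G=\Phi_m(v)-\Phi(v)-\gamma(v)/m\ge0$ by \eqref{eq:binomialcase}. Thus $G\ge0$ on $[0,1]^n$, which is the first inequality in \eqref{eq:main}. The second follows from $S\ge v^2/n$. This proves Theorem~\ref{thm:main}.

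Theorems~\ref{thm:max} and~\ref{thm:main} give \eqref{eq:error}. By \eqref{eq:Phi} and Jensen's inequality, $\Phi'(t)\le\log(1+1/t)\le1/t$. By \eqref{eq:omega} and \eqref{eq:Phi}, $-\Phi''(t)\le\frac1{2t^2}+\frac1{t^3}$. Integrating the latter bound up to infinity, and using the former, gives $\Phi'(t)\le\frac1{2t}+\frac1{2t^2}$. Integration of the two bounds on $\Phi'$ over $[v,\lambda]$ proves \eqref{eq:error2}. Finally, \eqref{eq:gauss} follows from \eqref{eq:ALY} and Theorems~\ref{thm:known} and~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:binomial}}

\begin{lemma}
\label{lem:second}
For an integer $n\ge4$ and $0<v<n/4$,
\[
-\Phi_n''(v)\le\min\Bigl\{\frac1v,\ \frac1{v^2},\ \frac1{2v^2}+\frac1{v^3}\Bigr\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p,q,u,y$ be as in the proof of Theorem~\ref{thm:monotone}, with $nu=v$. Let $\xi\in[0,1]$ have the distribution function $\omega$, and let $g(x)\triangleq x^{-1}\E(1-x\xi)^{n-1}$. Since $\omega(r/p)-\omega(r/q)=\pr(p\xi\le r<q\xi)$, equation \eqref{eq:dp} gives $\Phi_n'(v)=\frac1y\int_p^qg(x)\,dx$. Differentiating again and integrating by parts,
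\begin{equation}
-\Phi_n''(v)=\frac1nM[g''],\qquad M[\varphi]\triangleq\frac1{y^3}\int_p^q(x-p)(q-x)\varphi(x)\,dx .
\label{eq:M}
\end{equation}
This identity also holds for $n=1$, where it gives $M[2x^{-3}]=-\Phi_1''(u)\le1/u$ by \eqref{eq:Phi1}. The substitution $x=u/(p+ty)$ gives $M[x^{-j}]=u^{2-j}\int_0^1t(1-t)(p+ty)^{j-4}\,dt$. Hence $M[x^{-4}]=\frac1{6u^2}$ and $M[x^{-5}]=\frac1{12u^3}$.

Let $B$ be the third smallest of $n-1$ independent uniform random variables on $[0,1]$, independent of $\xi$. Then $\E B=3/n$ and $\E B^2\le12/n^2$. By Leibniz's rule and \eqref{eq:omega},
\begin{align*}
g''(x)&=\frac2{x^3}\,\E\sum_{j=0}^2\binom{n-1}j(x\xi)^j(1-x\xi)^{n-1-j}=\frac2{x^3}\,\pr(B>x\xi)\\
&=\frac2{x^3}\,\E\,\omega(B/x)\le\min\Bigl\{\frac2{x^3},\ \frac6{nx^4},\ \frac3{nx^4}+\frac{12}{n^2x^5}\Bigr\}.
\end{align*}
Substitution in \eqref{eq:M} proves the lemma.
\end{IEEEproof}

Denote the variance of the given sum by $v_0\ge250$, so that $n\ge1000$. If $v_0=n/4$, then all the $p_i$ are equal to $\frac12$ and there is nothing to prove. Otherwise, let $\Psi$ be the solution of $\Psi''=-R$ for which
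\[
\mathcal E(t)\triangleq\Phi_n(t)-\frac{\gamma(t)}n-\Psi(t)
\]
satisfies $\mathcal E(v_0)=\mathcal E'(v_0)=0$. Since $R(t)=O(1/t)$ as $t\to0$, the function $\Psi$ extends continuously to 0.

We claim that $\mathcal E\ge0$ on $[0,n/4]$. By \eqref{eq:gamma2}, $\gamma(1)\ge\frac16$ and $\gamma(2)\ge\frac3{10}$. Also, $t\gamma''(t)\le1$ for all $t>0$, and $\gamma''(t)\le0$ for $t\ge1$. Inserting these bounds and Lemma~\ref{lem:second} in
\[
t\mathcal E''(t)=\frac1{2t+1}+\frac{\gamma(t)}t+t\Phi_n''(t)-\frac{t\gamma''(t)}n
\]
gives
\[
t\mathcal E''(t)\ge\delta(t)\triangleq
\begin{cases}
-\frac{2t}{2t+1}-\frac1{1000},&0<t\le1,\\[2pt]
-\frac1{2t},&1<t\le2,\\[2pt]
\frac3{10t}-\frac5{4t^2},&t>2 .
\end{cases}
\]
The function $\delta$ is negative below $t_0\triangleq\frac{25}6$ and positive above it. Moreover,
\[
\int_0^{v_0}\delta(t)\,dt\ge-\Bigl(1-\frac{\log3}2\Bigr)-\frac1{1000}-\frac{\log2}2-\frac58+\frac3{10}\log125>0.02 .
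\]
On $[t_0,n/4]$, the function $\mathcal E$ is convex and has a double zero at $v_0$, so it is non-negative. For $0<s<t_0$, the weight $\max\{1-s/t,0\}$ is non-decreasing in $t$, and therefore
\[
\mathcal E(s)=\int_s^{v_0}\Bigl(1-\frac st\Bigr)\,t\mathcal E''(t)\,dt\ge\Bigl(1-\frac s{t_0}\Bigr)\int_0^{v_0}\delta(t)\,dt>0 .
\]
By continuity $\mathcal E(0)\ge0$, and the claim follows.

Apply Proposition~\ref{prop:reduction} with this $\Psi$. At a minimizer of $G$, either the sum is constant and $G=\mathcal E(0)\ge0$, or it is a shifted binomial random variable with $m\le n$ trials and some variance $v$. In the latter case, Theorem~\ref{thm:monotone} gives
\[
G=\Phi_m(v)-\frac{\gamma(v)}m-\Psi(v)\ge\mathcal E(v)\ge0 .
\]
Hence $G\ge0$ on $[0,1]^n$. For the given sum, this reads
\[
H(W)\ge\Phi_n(v_0)+c(v_0)\Bigl(S-\frac{v_0^2}n\Bigr),
\]
which is \eqref{eq:binomial}. If $H(W)=\Phi_n(v_0)$, then $u_i=v_0/n>0$ for every $i$, and $G=0$. So $(p_1,\ldots,p_n)$ is a minimizer with all its coordinates in $(0,1)$, and these are equal by Proposition~\ref{prop:reduction}. The converse is immediate.\hfill$\blacksquare$

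\end{document}
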